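\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\dn}{\overline{\nabla}}
\newcommand{\pot}{\mathrm{pot}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\ml}{\mathrm{ml}}
\newcommand{\mem}{\mathrm{mem}}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Memoryless control of transition paths]{The price of memoryless control in transition path problems for Markov jump processes}
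\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The entropy-optimal control that carries a jump process from a set $A$ to a set $B$ is a Doob transform, and the way back requires a different one. We ask what it costs to drive both transitions with one time-independent control. For every finite reversible chain, a bias potential that accelerates round trips pays at least $C^2/4$ per round trip, where $C$ is the least cost of the same frequency for a controller with memory. Among controls that preserve the relative stationary weights on $A\cup B$, multiplying both transition rates by $K$ costs every potential at least an explicit amount $\sfc(K)\sim(\log K)^2$, while a reversible control built from the committor pays at most $\sfc(K)$. For overdamped Langevin dynamics on a torus, with smooth sets having connected complements, the comparison with memory becomes an exact identity.

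We also prove that a memoryless control of a finite reversible chain gains nothing by breaking detailed balance when the reward per round trip is at most $3$. This constant is sharp. It comes from a sharp inequality for all finite irreducible chains: the capacity exceeds that of the symmetrized chain by at most one twelfth of the entropy production.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many rare events occur in both directions. Proteins fold and unfold, and ligands bind and unbind. A simulation of such a system is informative only after many round trips between two metastable sets $A$ and $B$. A common way to obtain them is to add a bias that is fixed once and for all, as in hyperdynamics \cite{Voter}.

For a single passage, stochastic control identifies the best bias. Gao, Liu and Tse \cite{GLT} showed that the cheapest way, in relative entropy, to make a Markov jump process reach $B$ before $A$ is to multiply its rates by $h(y)/h(x)$, where $h$ is the committor function. The return passage calls for $1-h$ in place of $h$. To produce round trips in this way, the controller must remember which set was visited last. A fixed bias does not have this bit of information, and the purpose of this paper is to determine what the bit is worth.

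\subsubsection*{From the question to the main results}
Let $L$ be an irreducible transition rate on a finite set $\varGamma$, reversible with respect to the probability measure $\pi$, and let $E=\{(x,y):x\ne y,\ L(x,y)>0\}$. Fix disjoint nonempty sets $A,B\subset\varGamma$. We write $\sfR^x$ for the law of the process started at $x$, and $N_T$ for the number of passages from $A$ to $B$ completed by time $T$. If each round trip earns a reward $s\ge0$, the best long-run gain of an unrestricted controller is
\begin{equation}\label{eq:oc}
\Lambda(s)\coloneqq\lim_{T\to\infty}\frac1T\sup_{\sfQ}\bigl\{s\,\sfE_\sfQ[N_T]-\Ent(\sfQ\,|\,\sfR^x)\bigr\},\qquad x\in A,\tag{{\sf OC}}
\end{equation}
where $\sfQ$ runs over path measures on $[0,T]$. Let $k_0$ be the frequency of round trips without control. For $k>k_0$, let $C_\mem(k)$ be the least entropy per round trip at which an unrestricted controller achieves frequency $k$.

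A \emph{memoryless control} is a velocity field $v:E\to(0,\infty)$. The controlled rate $vL$ has a stationary law $\mu^v$ and a round trip frequency $k(v)$. Its entropy rate \cite[Proposition~3.2]{GLT} and its cost per round trip are
\[
I(v)\coloneqq\sum_{(x,y)\in E}\phi(v(x,y))\,\mu^v(x)L(x,y),\qquad C(v)\coloneqq\frac{I(v)}{k(v)},\qquad \phi(r)=r\log r-r+1.
\]
We call $v$ \emph{reversible} if $vL$ is reversible, and a \emph{potential control} if $v(x,y)=g(y)/g(x)$ for some $g>0$. Potential controls are reversible, and they correspond to adding the bias $-2\log g$ to the energy. We denote by $\Lambda_\pot(s)\le\Lambda_\rev(s)\le\Lambda_\ml(s)$ the suprema of $s\,k(v)-I(v)$ over potential, reversible and all memoryless controls.

Three features distinguish these problems from the one in \cite{GLT}.
\begin{enumerate}[(i)]
\item The frequency $k(v)$ depends on the committor of the controlled process, so the logarithmic transform does not linearize the problem.
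\item Jumps can be accelerated without changing the stationary law. Hence potentials are not the only reversible controls.
\item A circulating control can send the two transitions through different channels, and thereby store the missing bit in the position.
\end{enumerate}
Despite (i), the memoryless problem is tied to \eqref{eq:oc} by a change of reward that does not depend on the chain.

\begin{theorem}\label{main:cosh}
Let $L$ be irreducible and reversible on a finite set. For every $\theta>0$,
\begin{equation}\label{eq:cosh}
\Lambda_\pot(\theta^2)\le\Lambda(2\log\cosh\theta)\le\Lambda_\rev(\theta^2).
\end{equation}
Moreover, every potential control $v$ with frequency $k=k(v)>k_0$ satisfies
\begin{equation}\label{eq:square}
C(v)\ge\arccosh^2\bigl(e^{C_\mem(k)/2}\bigr)\ge\tfrac14\,C_\mem(k)^2 .
\end{equation}
\end{theorem}

Thus forgetting one bit squares the cost of a bias potential. No metastability is assumed. The gap in \eqref{eq:cosh} is due to (ii): it is small when the jumps are small, in the sense of \eqref{eq:reverse} below, and for the diffusions of Theorem~\ref{thm:diff} the first inequality is an equality.

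Our second result is a closed formula in terms of $h$. Call $v$ \emph{neutral} if $\mu^v=\pi/Z$ on $A\cup B$ for some constant $Z$, and define its \emph{boost} as $Zk(v)/k_0$. The boost is the factor by which $v$ multiplies the number of transitions per unit time spent in $A$, and likewise in $B$. With memory, a boost $K>1$ is available at cost $2(\log K-1+1/K)$ per round trip (Proposition~\ref{prop:bit}).

\begin{theorem}\label{main:closed}
Let $L$ be irreducible and reversible on a finite set. For $K>1$, define $\theta>0$ by $\sinh\theta=K\theta$, and set
\[
\sfc(K)\coloneqq\theta^2-2\theta\tanh(\theta/2),\qquad f_\pm\coloneqq1-h+e^{\pm\theta}h,\qquad\varepsilon\coloneqq\max_{(x,y)\in E}|h(y)-h(x)|.
\]
\begin{enumerate}[(i)]
\item Every neutral potential control with boost $K$ has $C(v)\ge\sfc(K)$.
\item Let $v_*(x,y)$ be the logarithmic mean of $f_+(y)/f_+(x)$ and $f_-(y)/f_-(x)$. Then $v_*$ is reversible and neutral, its boost is $K$, and $C(v_*)\le\sfc(K)$. Its net reactive current is a constant multiple of that of $L$.
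\item Every neutral reversible control with boost $K$ has $C(v)\ge\sfc(K)-\frac16(\varepsilon\theta\sinh\theta)^2$.
\end{enumerate}
\end{theorem}

The logarithmic mean of $r,r'>0$ is $(r-r')/(\log r-\log r')$, with value $r$ when $r=r'$. Note that $\sfc(K)\sim(\log K)^2$ as $K\to\infty$. For fixed $K$, parts (ii) and (iii) show that $v_*$ is asymptotically optimal among neutral reversible controls as $\varepsilon\to0$.

Finally, we determine up to which reward circulation is useless for every chain.

\begin{theorem}\label{main:three}
Let $L$ be irreducible and reversible on a finite set. If $0\le s\le3$, then every non-reversible memoryless control has a strictly smaller gain $s\,k(v)-I(v)$ than a reversible control with the same stationary law. In particular, $\Lambda_\ml(s)=\Lambda_\rev(s)$. For all $s\ge0$ one has $\Lambda_\ml(s)\le\Lambda_\rev((s+1)^2/4)$.

For every $s>3$, there is a simple random walk on a cycle with $\Lambda_\ml(s)>\Lambda_\rev(s)$.
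\end{theorem}

The number $3$ comes from Theorem~\ref{thm:cap}, which states that every finite irreducible chain satisfies
\[
\text{capacity}\ \le\ \text{capacity of the symmetrized chain}+\tfrac1{12}\,(\text{entropy production rate}),
\]
and that $1/12$ is the best constant.

\subsubsection*{Comparison to other work}
Committor-based controls for one direction are studied in \cite{GLT,SL,HJSSW,Du}. For the controls of \cite{GLT} the cost is the logarithm of the inverse transition probability, and the dissipation bound of Kuznets-Speck and Limmer \cite{KL} is likewise linear in the logarithm of the rate enhancement. The stationary law of $v_*$ is proportional to $f_+f_-\pi$. After a change of parameter, this is the rescaled reactive density used for sampling by Du et al.\ \cite{Du}. Guo et al.\ \cite{GHBN} obtain optimal bias potentials from an ergodic control problem. Their objective is an occupation time, for which memory is of no use. Bolhuis, Brotzakis and Keller \cite{BBK} numerically minimize relative entropy over parametrized potentials under a rate constraint. To our knowledge, the quadratic lower bounds, the relation \eqref{eq:cosh} and the threshold $3$ are new.

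Two ingredients are borrowed. The solution of \eqref{eq:oc} is an instance of the standard generalized Doob transform \cite{CT}. Taking the geometric mean of two positive solutions as a ground state is the supersolution construction for Hardy inequalities \cite{DFP,KPP}. What we add is a choice of the two solutions for which the resulting inequality is an optimality certificate for the control problem.

Gaudilli\`ere and Landim \cite{GL} showed that the capacity is at least its symmetrized version, and at most a multiple of it under a sector condition. Theorem~\ref{thm:cap} replaces the sector condition by the entropy production and has a sharp constant. Its second inequality is a network analogue of the energy bounds on wall-to-wall heat transport \cite{DT}.

\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:memory} solves the problem with memory. Section~\ref{sec:closed} proves Theorems~\ref{main:cosh} and~\ref{main:closed} from a single verification lemma. Section~\ref{sec:circ} contains the capacity inequality and the proof of Theorem~\ref{main:three}. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{app:diff} treats diffusions.

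\section{Preliminaries}\label{sec:prelim}

\subsection{Jump processes and the committor function}
We write
\[
\dn f(x,y)=f(y)-f(x),\qquad \sL f(x)=\sum_yL(x,y)\dn f(x,y),\qquad c(x,y)=\pi(x)L(x,y).
\]
The function $c$ is symmetric. Sums over $E$ run over ordered pairs, and $\mu(V)=\sum_x\mu(x)V(x)$. Let $D=(A\cup B)^c$ and let $\tau$ be the hitting time of $A\cup B$. For $\lambda\ge0$, the unique solution of $\sL f=\lambda f$ on $D$ with given values on $A\cup B$ is
\begin{equation}\label{eq:FK}
f(x)=\sfE_{\sfR^x}\bigl[e^{-\lambda\tau}f(X_\tau)\bigr].
\end{equation}
The committor $h$ is the solution for $\lambda=0$ with values $0$ on $A$ and $1$ on $B$.

\subsection{Frequency of round trips}
Consider any finite irreducible chain, with committor $f$ and stationary flux $q$. Here $q(x,y)$ is the stationary probability of $x$ times the rate from $x$ to $y$. The frequency of round trips equals the capacity \cite{MSV,GL},
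\begin{equation}\label{eq:freq}
k=\sum_{x\in A}\sum_yq(x,y)\dn f(x,y).
\end{equation}
In particular, $k_0=\sum_{x\in A}\pi(x)\sL h(x)=-\sum_{x\in B}\pi(x)\sL h(x)$. If $q$ is symmetric, the net reactive current is $q\dn f$, and the Dirichlet principle states that
\begin{equation}\label{eq:dir}
k=\min\Bigl\{\tfrac12\sum_{x,y}q\,(\dn u)^2\ :\ u|_A=0,\ u|_B=1\Bigr\},
\end{equation}
with the minimum attained at $u=f$.

\section{Stochastic Optimal Control with Memory}\label{sec:memory}

The \emph{label} $\ell_t\in\{A,B\}$ is the set visited last. The pair $\hat X_t=(X_t,\ell_t)$ is a Markov chain on $(B^c\times\{A\})\cup(A^c\times\{B\})$. Given positive functions $a,b$ on $\varGamma$, the \emph{$(a,b)$-control} uses the velocity $a(y)/a(x)$ while the label is $A$, and $b(y)/b(x)$ while it is $B$.

\begin{proposition}\label{prop:mem}
Let $s>0$ and $z=e^{s/2}$. Then $\lambda=\Lambda(s)$ exists and is positive, and there are positive functions $a,b$ such that
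\begin{equation}\label{eq:evp}
\begin{cases}
\sL a=\lambda a\ \text{ on }B^c,&\quad a=zb\ \text{ on }B,\\
\sL b=\lambda b\ \text{ on }A^c,&\quad b=za\ \text{ on }A.
\end{cases}\tag{{\sf EVP}}
\end{equation}
The $(a,b)$-control has long-run gain $\lambda$. Every $k>k_0$ is the frequency of this control for some $s>0$, and for that $s$ one has $C_\mem(k)=s-\Lambda(s)/k$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Every state of $\hat X$ leads to every state lying over $A\cup B$. Hence $\hat X$ has a single closed class, and this class contains those states. Restrict the generator to the class and multiply the off-diagonal entries that change the label by $z$. The Perron eigenvalue $\lambda$ of this matrix is simple, hence smooth in $s$. It vanishes at $s=0$ and is positive for $s>0$.

The positive eigenvector defines $a$ on $A$ and $b$ on $B$. Put $a=zb$ on $B$ and $b=za$ on $A$, and extend both functions to $D$ by \eqref{eq:FK}. On the closed class the extensions agree with the eigenvector, so \eqref{eq:evp} holds.

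\emph{Step 2.} Let $\psi(x,A)=a(x)$ and $\psi(x,B)=b(x)$, and let $S_T$ count the label changes. By Girsanov's theorem and \eqref{eq:evp}, the density of the $(a,b)$-controlled process on $[0,T]$ is
\begin{equation}\label{eq:mart}
z^{S_T}e^{-\lambda T}\,\psi(\hat X_T)/\psi(\hat X_0).
\end{equation}
Since $|S_T-2N_T|\le1$, its logarithm differs from $sN_T-\lambda T$ by a bounded amount. By the Gibbs variational formula, the supremum in \eqref{eq:oc} equals $\log\sfE_{\sfR^x}[e^{sN_T}]=\lambda T+O(1)$. Thus $\Lambda(s)=\lambda$. Also, the frequency $k_s$ and the entropy rate $I_s$ of the control satisfy $sk_s-I_s=\lambda$.

\emph{Step 3.} We have $s'k_s-I_s\le\Lambda(s')$ for all $s'>0$, with equality at $s'=s$. Hence $k_s=\Lambda'(s)$. This tends to $k_0$ as $s\downarrow0$, because the velocities tend to $1$. It is unbounded, because constant controls reach arbitrarily large frequencies and so $\Lambda$ is superlinear. By continuity, $k_s$ takes every value $k>k_0$. Finally, by \eqref{eq:oc}, no control with frequency $k_s$ has entropy rate below $sk_s-\Lambda(s)=I_s$.
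\end{proof}

The next control alternates two rescaled committors, of the kind used in \cite{GLT} for the cut-off terminal cost. Neutrality and boost refer here to the stationary law of $X$.

\begin{proposition}\label{prop:bit}
For $K>1$, let $a=1+(K-1)h$ and $b=K-(K-1)h$. The $(a,b)$-control is neutral, has boost $K$, and costs $2(\log K-1+1/K)$ per round trip.
\end{proposition}

\begin{proof}
Give $(x,A)$ the mass $\pi(1-h)a/Z$ and $(x,B)$ the mass $\pi hb/Z$, where $Z$ normalizes. By reversibility, the inflow minus the outflow at $(x,A)$, not counting inflow from label $B$, is
\[
\frac{\pi}{Z}\bigl(a\,\sL(1-h)-(1-h)\sL a\bigr)=-\frac KZ\,\pi\,\sL h .
\]
This vanishes on $D$. On $A$ it is cancelled by the inflow $K\pi\sL h/Z$ from label $B$. The other label is symmetric, so the measure is stationary. It equals $\pi/Z$ on $A\cup B$, and summing the last inflow over $A$ gives the frequency $Kk_0/Z$.

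Now write $\phi(v)=v\log v-(v-1)$. Under each label, the first term telescopes to $\log K$ per passage. The second has stationary mean $(K-1)k_0/Z$. Dividing by the frequency gives the cost.
\end{proof}

\section{Memoryless Controls: Closed Formula Solution}\label{sec:closed}

Fix $\theta>0$ and $\lambda\ge0$. Let $\alpha,\beta$ be functions on $\varGamma$ with
\begin{equation}\label{eq:pair}
\sL\alpha=\lambda\alpha,\quad\sL\beta=\lambda\beta\ \text{ on }D,\qquad \alpha>0=\beta\ \text{ on }A,\qquad\beta>0=\alpha\ \text{ on }B.
\end{equation}
By \eqref{eq:FK}, they are nonnegative and $\alpha+\beta>0$. Define
\begin{equation}\label{eq:def}
f_\pm\coloneqq\alpha+e^{\pm\theta}\beta,\qquad g\coloneqq\sqrt{f_+f_-},\qquad u\coloneqq\frac1{2\theta}\log\frac{f_+}{f_-},\qquad\xi\coloneqq\theta\,\dn u .
\end{equation}
Then $f_\pm=ge^{\pm\theta u}$, with $u=0$ on $A$ and $u=1$ on $B$. We further set
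\begin{equation}\label{eq:V}
V(x)\coloneqq\frac12\Bigl(\frac{\sL f_+}{f_+}+\frac{\sL f_-}{f_-}\Bigr)(x)=\sum_yL(x,y)\Bigl(\frac{g(y)}{g(x)}\cosh\xi(x,y)-1\Bigr).
\end{equation}
Our two candidate controls are
\[
v_g(x,y)\coloneqq\frac{g(y)}{g(x)},\qquad v_*\coloneqq v_g\,\frac{\sinh\xi}{\xi}.
\]
Ratios such as $\sinh\xi/\xi$ are extended by continuity at $\xi=0$. The control $v_*$ is the logarithmic mean of the two Doob velocities $f_\pm(y)/f_\pm(x)=v_ge^{\pm\xi}$. Both candidates are reversible with stationary law $\mu_*=g^2\pi/Z_*$, where $Z_*=\pi(g^2)$. Finally, let
\[
\delta\coloneqq\max_E|\xi|>0,\qquad\kappa\coloneqq\frac{2\log\cosh\delta}{\delta^2}\in\Bigl[1-\frac{\delta^2}6,\,1\Bigr].
\]

\begin{lemma}[Verification]\label{lem:ver}
With this notation, the following hold.
\begin{enumerate}[(a)]
\item Every potential control satisfies $\theta^2k(v)-I(v)\le\mu^v(V)$.
\item Every reversible control satisfies $\kappa\theta^2k(v)-I(v)\le\mu^v(V)$.
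\item The committor of $v_*L$ is $u$, and $\theta^2k(v_*)-I(v_*)\ge\mu_*(V)$. The stationary flux $q_*$ of $v_*L$ satisfies
\begin{equation}\label{eq:current}
q_*\dn u\,(x,y)=\frac{\sinh\theta}{\theta Z_*}\,c(x,y)\bigl(\alpha(x)\beta(y)-\beta(x)\alpha(y)\bigr).
\end{equation}
\item One has $\frac{\sinh\delta}{\delta}\,\theta^2k(v_g)-I(v_g)\ge\mu_*(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $v$ be reversible, with stationary law $\mu=\rho\pi$ and flux $q$. Put
\[
m(x,y)=c(x,y)\sqrt{\rho(x)\rho(y)},\qquad M=\sum_E\mu(x)L(x,y).
\]
Since $q$ is symmetric,
\begin{equation}\label{eq:I}
I(v)=\sum_E\Bigl(q\log\frac qm-q\Bigr)+M .
\end{equation}
For a potential control we have $q=m$, and so $I(v)=M-\sum_Em$. Next, the inequality
\[
2\sqrt{\rho(x)\rho(y)}\le\rho(x)\frac{g(y)}{g(x)}+\rho(y)\frac{g(x)}{g(y)},
\]
the symmetry of $c\cosh\xi$, and \eqref{eq:V} give
\begin{equation}\label{eq:gs}
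\sum_Em\cosh\xi\le\mu(V)+M,\qquad\text{with equality if }\mu=\mu_* .
\end{equation}

\emph{Step 2.} For a potential control, test \eqref{eq:dir} with $u$ and use \eqref{eq:gs}:
\[
\theta^2k(v)\le\tfrac12\sum_Em\,\xi^2\le\sum_Em(\cosh\xi-1)\le\mu(V)+I(v).
\]
This is (a). Since $r\mapsto r^{-2}\log\cosh r$ decreases on $(0,\infty)$, we have $\kappa\xi^2/2\le\log\cosh\xi$ on $E$. For a reversible control, \eqref{eq:dir}, \eqref{eq:I} and $\log r\le r-1$ therefore give
\[
\kappa\theta^2k(v)-I(v)\le\sum_E\Bigl(q\log\frac{m\cosh\xi}{q}+q\Bigr)-M\le\sum_Em\cosh\xi-M\le\mu(V).
\]
This is (b).

\emph{Step 3.} From now on $\mu=\mu_*$, so that $m=c\,g(x)g(y)/Z_*$ and $q_*=m\sinh\xi/\xi$. We compute
\[
2g(x)g(y)\sinh\xi=f_-(x)f_+(y)-f_+(x)f_-(y)=2\sinh\theta\,\bigl(\alpha(x)\beta(y)-\beta(x)\alpha(y)\bigr),
\]
which is \eqref{eq:current}. The sum of \eqref{eq:current} over $y$ is a multiple of $(\alpha\sL\beta-\beta\sL\alpha)(x)$, and this vanishes on $D$. Hence $u$ is the committor of $v_*L$, and $\theta^2k(v_*)=\frac12\sum_Eq_*\xi^2$. By \eqref{eq:I} and the equality case of \eqref{eq:gs},
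\[
\theta^2k(v_*)-I(v_*)-\mu_*(V)=\sum_Eq_*\Bigl(\frac{\xi^2}2-\log\frac{\sinh\xi}\xi+1-\xi\coth\xi\Bigr).
\]
Every term is nonnegative, because $\log(\sinh\xi/\xi)\le\xi^2/6$ and $\xi\coth\xi\le1+\xi^2/3$. This proves (c).

\emph{Step 4.} The flux of $v_gL$ is $m$, and $q_*\le m\sinh\delta/\delta$. By \eqref{eq:dir} and the equality case of \eqref{eq:gs},
\[
\frac{\sinh\delta}\delta\,\theta^2k(v_g)\ge\theta^2k(v_*)=\tfrac12\sum_Em\,\xi\sinh\xi\ge\sum_Em(\cosh\xi-1)=\mu_*(V)+I(v_g).\qedhere
\]
\end{proof}

It remains to choose $\alpha$ and $\beta$ so that $\mu^v(V)$ is the same for all competitors. The optimal control with memory provides one such choice, and the committor provides another.

\begin{proof}[Proof of Theorem~\ref{main:cosh}]
Take $z=\cosh\theta$ and $s=2\log z$, and let $\lambda,a,b$ be as in Proposition~\ref{prop:mem}. Set
\begin{equation}\label{eq:ab}
\alpha=\frac{zb-a}{z^2-1},\qquad\beta=\frac{za-b}{z^2-1},\qquad\text{so that}\qquad a=\alpha+z\beta,\quad b=z\alpha+\beta .
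\end{equation}
By \eqref{eq:evp}, these functions satisfy \eqref{eq:pair}. Write $\sL_\lambda=\sL-\lambda$. Since $e^\theta+e^{-\theta}=2z$,
\begin{equation}\label{eq:key}
\tfrac12\bigl(f_-\sL_\lambda f_++f_+\sL_\lambda f_-\bigr)=\alpha\,\sL_\lambda a+\beta\,\sL_\lambda b .
\end{equation}
The right-hand side vanishes everywhere. Indeed, $\sL_\lambda a=0$ off $B$ and $\alpha=0$ on $B$, and similarly for the second term. Hence $V\equiv\lambda$, and parts (a) and (c) of Lemma~\ref{lem:ver} give \eqref{eq:cosh}. Parts (b) and (d) give the reverse inequalities up to factors $1+O(\delta^2)$ in the reward:
\begin{equation}\label{eq:reverse}
\Lambda_\rev(\kappa\theta^2)\le\Lambda(2\log\cosh\theta)\le\Lambda_\pot\Bigl(\frac{\sinh\delta}{\delta}\,\theta^2\Bigr).
\end{equation}

Now let $v$ be a potential control with frequency $k>k_0$. Choose $s>0$ such that $C_\mem(k)=s-\Lambda(s)/k$, and note that this number lies in $[0,s]$. Let $\Theta(s)=\arccosh^2(e^{s/2})$, which is the corresponding value of $\theta^2$. By \eqref{eq:cosh},
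\[
C(v)\ge\Theta(s)-\Lambda(s)/k=C_\mem(k)+\Theta(s)-s .
\]
The function $\Theta(s)-s$ is nondecreasing, since $\Theta'(s)=\theta/\tanh\theta\ge1$. Therefore $C(v)\ge\Theta(C_\mem(k))$. The last inequality in \eqref{eq:square} follows from $\arccosh(e^r)\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:closed}]
Take $\lambda=0$, $\alpha=1-h$ and $\beta=h$. Then
\[
g^2=1+2(\cosh\theta-1)\,h(1-h).
\]
In particular $g=1$ on $A\cup B$, so $v_*$ is neutral with $Z=Z_*$. Equation \eqref{eq:current} becomes $q_*\dn u=(K/Z_*)\,c\dn h$. This is the assertion about the reactive current, and by \eqref{eq:freq} it shows that the boost is $K$.

By \eqref{eq:V}, the function $V$ vanishes on $D$. It equals $(\cosh\theta-1)\sL h$ on $A$ and $-(\cosh\theta-1)\sL h$ on $B$. Every neutral control $v$ with boost $K$ therefore satisfies
\[
\frac{\mu^v(V)}{k(v)}=\frac{2(\cosh\theta-1)\,k_0/Z}{Kk_0/Z}=2\theta\tanh(\theta/2).
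\]
Dividing parts (a) and (c) of Lemma~\ref{lem:ver} by the frequency gives (i) and (ii). Part (b) gives $C(v)\ge\sfc(K)-\theta^2\delta^2/6$ for neutral reversible controls with boost $K$. Finally, $\theta u$ is a function of $h$ with derivative $\sinh\theta/g^2\le\sinh\theta$. Hence $\delta\le\varepsilon\sinh\theta$, and (iii) follows.
\end{proof}

\section{Controls without Detailed Balance}\label{sec:circ}

\subsection{Capacity and entropy production}
In this subsection the chain is finite and irreducible, but otherwise arbitrary. Let $q$ be its stationary flux, and put
\[
\bar q(x,y)=\tfrac12\bigl(q(x,y)+q(y,x)\bigr),\qquad j(x,y)=q(x,y)-q(y,x).
\]
Let $k$ and $\bar k$ be the capacities \eqref{eq:freq} of the chains with fluxes $q$ and $\bar q$. With sums over the support of $\bar q$, define
\[
\Sigma\coloneqq\frac12\sum\frac{j^2}{\bar q},\qquad\sigma\coloneqq\frac12\sum j(x,y)\log\frac{q(x,y)}{q(y,x)}\in[0,\infty].
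\]
Here $\sigma$ is the entropy production rate. We have $\Sigma\le\sigma$, because the logarithmic mean is at most the arithmetic mean.

\begin{theorem}\label{thm:cap}
For every finite irreducible chain and all disjoint nonempty sets $A,B$,
\begin{equation}\label{eq:cap}
k\le\bar k+\frac{\Sigma}{12}\le\bar k+\frac\sigma{12}\qquad\text{and}\qquad\frac{k^2}{\bar k}\le k+\frac\Sigma4 .
\end{equation}
The constant $1/12$ cannot be lowered, even in front of $\sigma$.
\end{theorem}

\begin{proof}
For antisymmetric functions on edges, write $\langle F,F'\rangle=\frac12\sum FF'$. Let $\sD(w)=\langle\bar q\dn w,\dn w\rangle$ and $[w](x,y)=\frac12(w(x)+w(y))$. We use the product rule $\dn(ww')=[w]\dn w'+[w']\dn w$. Stationarity means that $\sum_yj(x,y)=0$, so $\langle j,\dn\varphi\rangle=0$ for every $\varphi$.

\emph{Step 1: two expressions for $k-\bar k$.} Let $f$ and $\eta$ be the committors for $q$ and $\bar q$, and let $w=f-\eta$. The antisymmetric function
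\[
F=\bar q\,\dn f+j\bigl([f]-\tfrac12\bigr)
\]
satisfies $\sum_yF(x,y)=\sum_yq(x,y)\dn f(x,y)$. This sum vanishes for $x\in D$, and its total over $A$ is $k$. Summation by parts gives
\[
\langle F,\dn f\rangle=\langle F,\dn\eta\rangle=k .
\]
Since $([f]-\frac12)\dn f$ is a gradient, the first identity reads $k=\sD(f)$. Since $\eta$ is $\bar q$-harmonic on $D$ and $w=0$ on $A\cup B$, we have $\langle\bar q\dn\eta,\dn w\rangle=0$. As $([\eta]-\frac12)\dn\eta$ is also a gradient, we obtain
\[
k-\bar k=\sD(w)=\langle j,[w]\dn\eta\rangle .
\]
Put $\zeta=2\eta-1$. Subtracting the gradient $\frac16\dn(\zeta w)$ from $[w]\dn\eta$ yields
\begin{equation}\label{eq:R}
\sD(w)=\tfrac16\langle j,R\rangle,\qquad R\coloneqq2[w]\dn\zeta-[\zeta]\dn w .
\end{equation}

\emph{Step 2: an inequality on each edge.} If $\eta(x)=0$, then every path from $x$ to $B$ along edges with $\bar q>0$ meets $A$. Hence $f(x)=0$. Similarly, $\eta(x)=1$ implies $f(x)=1$. Thus $w=0$ wherever $|\zeta|=1$. Define $G=4\zeta w^2/(1-\zeta^2)$, with $G=0$ at such points. We claim that on every edge
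\begin{equation}\label{eq:edge}
R^2\le3(\dn w)^2+\dn\zeta\,\dn G .
\end{equation}
If $\dn\zeta=0$, this follows from $|\zeta|\le1$. Otherwise, interpolate $w$ and $\zeta$ affinely along the edge, parametrized by $[0,1]$, and define $G$ on $(0,1)$ by the same formula. If $|\zeta|=1$ at an endpoint, then $w^2$ vanishes there to at least second order and $1-\zeta^2$ to exactly first order. So $G$ is smooth on $[0,1]$ and takes the prescribed endpoint values. Expanding both sides shows that
\[
3w'^2-(2w\zeta'-\zeta w')^2+\zeta'G'=(3-\zeta^2)\Bigl(w'+\frac{2\zeta w\zeta'}{1-\zeta^2}\Bigr)^2\ge0 .
\]
The average of $2w\zeta'-\zeta w'$ over $[0,1]$ is $R$. Integration and Jensen's inequality give \eqref{eq:edge}.

\emph{Step 3: summation.} Since $G=0$ on $A\cup B$, we have $\langle\bar q\dn\zeta,\dn G\rangle=0$. Hence \eqref{eq:edge} gives $\langle\bar qR,R\rangle\le3\sD(w)$. By \eqref{eq:R} and the Cauchy--Schwarz inequality,
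\[
\sD(w)^2\le\tfrac1{36}\,\Sigma\cdot3\sD(w).
\]
This is the first inequality in \eqref{eq:cap}. For the last one, we again use that $([f]-\frac12)\dn f$ is a gradient:
\[
k^2=\langle F,\dn\eta\rangle^2\le\bar k\,\langle F,F/\bar q\rangle=\bar k\Bigl(\sD(f)+\frac12\sum\frac{j^2}{\bar q}\bigl([f]-\tfrac12\bigr)^2\Bigr)\le\bar k\Bigl(k+\frac\Sigma4\Bigr).
\]

\emph{Step 4: sharpness.} On $\mathbb Z/2n\mathbb Z$ with $n\ge2$, let $A=\{0\}$ and $B=\{n\}$. Let the rate from $x$ to $x\pm1$ be $\nu(1\pm r)$, with $\nu>0$ and $0<r<1$. Then $\bar k=\nu/n^2$ and $\sigma=4\nu r\artanh r$. The gambler's ruin formula on the two arcs gives, as $r\to0$,
\begin{equation}\label{eq:ring}
k=\frac{\nu r}n\coth(n\artanh r)=\frac\nu{n^2}+\frac{\nu r^2}3\Bigl(1-\frac1{n^2}\Bigr)+O(r^4).
\end{equation}
Thus $(k-\bar k)/\sigma\to(1-n^{-2})/12$. Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{The threshold for circulation}
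We return to a reversible reference rate $L$.

\begin{proof}[Proof of Theorem~\ref{main:three}]
\emph{Step 1: symmetrization.} Let $v$ be memoryless, with stationary law $\mu=\rho\pi$ and flux $q$. The control $\bar v(x,y)=\bar q(x,y)/(\mu(x)L(x,y))$ is reversible, with stationary law $\mu$ and frequency $\bar k$. We have
\[
I(v)-I(\bar v)=\sum_Eq\log\frac q{\bar q}+\frac12\sum_Ej(x,y)\log\frac{\bar q(x,y)}{\rho(x)c(x,y)} .
\]
The last sum vanishes, since $\bar q/c$ is symmetric and $\sum_yj(x,y)=0$. With $r=j/(2\bar q)$, it follows that
\[
I(v)-I(\bar v)=\frac12\sum_E\bar q\,\bigl((1+r)\log(1+r)+(1-r)\log(1-r)\bigr)\ge\frac12\sum_E\bar q\,r^2=\frac\Sigma4 .
\]
The inequality is strict unless $j\equiv0$. On the other hand, $s(k-\bar k)\le\Sigma/4$ for $0\le s\le3$, by \eqref{eq:cap}. This proves the first assertion. For any $s\ge0$, the last inequality in \eqref{eq:cap} gives
\[
sk-I(v)\le(s+1)k-\frac{k^2}{\bar k}-I(\bar v)\le\frac{(s+1)^2}4\,\bar k-I(\bar v).
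\]

\emph{Step 2: rewards above $3$.} Let $L$ be the walk on $\mathbb Z/2n\mathbb Z$ with unit rates, and let $A=\{0\}$, $B=\{n\}$. Test \eqref{eq:dir} with $u(x)=\operatorname{dist}(x,0)/n$. Every reversible control then satisfies
\[
sk(v)-I(v)\le\sum_E\mu^v(x)L(x,y)\Bigl(\frac{s\,v}{2n^2}-\phi(v)\Bigr)\le2(\nu-1),\qquad\nu\coloneqq e^{s/(2n^2)} .
\]
The control $v(x,x\pm1)=\nu(1\pm r)$ has $I(v)=2\phi(\nu)+\nu r^2+O(r^4)$. By \eqref{eq:ring}, its gain is
\[
2(\nu-1)+\nu r^2\Bigl(\frac s3\Bigl(1-\frac1{n^2}\Bigr)-1\Bigr)+O(r^4).
\]
For $s>3$, this exceeds $2(\nu-1)$ if we first take $n$ large and then $r$ small.
\end{proof}

\begin{remark}
When jumps are small, no memoryless control fully replaces the label. Fix $s>0$, let $\theta=\arccosh(e^{s/2})$, and let $\delta,\kappa$ be as in \eqref{eq:reverse}. Put $S=s$ if $s\le3$, and $S=(s+1)^2/4$ otherwise. In both cases $S<\theta^2$, since $2\log\cosh\theta<\theta^2$, and since $\theta-s/2=\log(1+\sqrt{1-e^{-s}})>1/2$ for $s>3$. Suppose that $\delta$ is small enough that $\kappa\theta^2>S$. The function $\Lambda_\rev$ is convex and vanishes at $0$, so Theorem~\ref{main:three} and \eqref{eq:reverse} give
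\[
\Lambda_\ml(s)\le\Lambda_\rev(S)\le\frac{S}{\kappa\theta^2}\,\Lambda(s)<\Lambda(s).
\]
\end{remark}

\begin{remark}
Symmetrization preserves neutrality and the constant $Z$. Hence Theorem~\ref{main:closed}(iii) extends to all neutral memoryless controls when $\theta^2\le3$. It also covers all of them, for every $K$, when the graph of $L$ is a tree, since every control is then reversible.

In general the extension fails for large $K$. On the cycle above, use the Doob velocity of $1-h+e^\gamma h$ on one arc and that of $1-h+e^{-\gamma}h$ on the other, where $\gamma>0$. The stationary law is proportional to $\pi\,(1+2(\cosh\gamma-1)h(1-h))$, so this control is neutral. Its boost is $K=\cosh\gamma$. Computing as in Proposition~\ref{prop:bit}, its cost is $2\gamma\tanh\gamma-2+2/K\le2\log(2K)$, for every $n$.
\end{remark}

\section{Conclusion and Further Discussions}\label{sec:conclusion}

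For a finite reversible chain, a controller with one bit of memory multiplies both transition rates by $K$ at a cost of order $\log K$ per round trip. A neutral bias potential pays at least $\sfc(K)\sim(\log K)^2$. The logarithmic mean of two Doob velocities pays at most this amount and preserves the shape of the reactive current. It requires only the committor, which is the same input as for the one-way control of \cite{GLT}.

Several questions remain open. We have not determined $\Lambda_\ml(s)$ for $s>3$, where it depends on the channels available for circulation. The cycle suggests the inequality $k\le\bar k\,p\coth p$ with $p^2=\Sigma/(4\bar k)$. This would refine both bounds in Theorem~\ref{thm:cap}, but we have no proof. Apart from Theorem~\ref{thm:cap}, our arguments use detailed balance of the reference process, and it would be interesting to know what replaces \eqref{eq:cosh} without it.

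\appendix

\section{The Exact Identity for Diffusions}\label{app:diff}

Consider $\ud X_t=-\nabla U(X_t)\,\ud t+\sqrt2\,\ud W_t$ on the flat torus $\mathbb T^d$, with $U$ smooth and invariant law $\pi\propto e^{-U}$. Let $A,B$ be disjoint closures of nonempty open sets with smooth boundaries. A potential control is a positive Lipschitz function $\tilde g$ with $\int\tilde g^2\,\ud\pi=1$, and it adds the drift $2\nabla\log\tilde g$. As in \eqref{eq:dir}, its frequency is the capacity of the controlled process. Thus
\[
k(\tilde g)=\inf\Bigl\{\int\tilde g^2|\nabla w|^2\,\ud\pi:\ w\text{ Lipschitz},\ w|_A=0,\ w|_B=1\Bigr\},\qquad I(\tilde g)=\int|\nabla\tilde g|^2\,\ud\pi .
\]

\begin{theorem}\label{thm:diff}
Suppose that $A^c$ and $B^c$ are connected, and define $\Lambda$ by \eqref{eq:oc}. For every $\theta>0$,
\[
\max_{\tilde g}\bigl\{\theta^2k(\tilde g)-I(\tilde g)\bigr\}=\Lambda(2\log\cosh\theta).
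\]
The unique maximizer is the normalization of $g=(\alpha^2+2\alpha\beta\cosh\theta+\beta^2)^{1/2}$, where $\alpha,\beta$ are given by \eqref{eq:evp} and \eqref{eq:ab} with $z=\cosh\theta$ and $\sL=\Delta-\nabla U\cdot\nabla$.
\end{theorem}

\begin{proof}
\emph{Step 1.} For $\lambda\ge0$, let $H_A\varphi(x)=\sfE_{\sfR^x}[e^{-\lambda\tau_A}\varphi(X_{\tau_A})]$, where $\tau_A$ is the hitting time of $A$. Define $H_B$ likewise. The operator $H_BH_A$ on $C(\partial A)$ is compact by interior elliptic estimates. It is strongly positive by connectedness and the strong maximum principle. By the Krein--Rutman theorem, its spectral radius $r(\lambda)$ is a simple eigenvalue with a positive eigenfunction $\varphi$. The operator is norm continuous in $\lambda$, so $r$ is continuous. Moreover, $r(0)=1$ and $r(\lambda)\to0$ as $\lambda\to\infty$.

Choose $\lambda>0$ with $z^2r(\lambda)=1$. Set $b=zH_A\varphi$ on $\overline{A^c}$ and $a=zH_Bb$ on $\overline{B^c}$, so that $a=\varphi$ on $\partial A$. Extend these functions by $a=zb$ on $B$ and $b=za$ on $A$. By interior regularity, $a$ is smooth near $A$ and $b$ is smooth near $B$, so both Dirichlet problems have smooth data. Hence $a,b$ are positive Lipschitz solutions of \eqref{eq:evp}. By It\^o's formula, \eqref{eq:mart} is the stochastic exponential of a bounded integrand, and thus a martingale. As in Proposition~\ref{prop:mem}, it follows that $\lambda=\Lambda(2\log z)$.

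\emph{Step 2.} Define $\alpha,\beta,f_\pm,g,u$ by \eqref{eq:ab} and \eqref{eq:def}. They are Lipschitz, and $f_\pm>0$ by \eqref{eq:FK}. Let $\sE_\lambda(\varphi,\varphi')=\int(\nabla\varphi\cdot\nabla\varphi'+\lambda\varphi\varphi')\,\ud\pi$. For Lipschitz $\chi$, the function $\chi\alpha$ vanishes on $B$ and $\chi\beta$ vanishes on $A$. The weak form of \eqref{eq:key} is therefore
\[
\tfrac12\bigl(\sE_\lambda(f_+,\chi f_-)+\sE_\lambda(f_-,\chi f_+)\bigr)=\sE_\lambda(a,\chi\alpha)+\sE_\lambda(b,\chi\beta)=0 .
\]
Since $f_\pm=ge^{\pm\theta u}$, this reads $\sE_\lambda(g,\chi g)=\theta^2\int\chi g^2|\nabla u|^2\,\ud\pi$. Taking $\chi=\tilde g^2/g^2$, we obtain
\[
\theta^2k(\tilde g)-I(\tilde g)\le\theta^2\int\tilde g^2|\nabla u|^2\,\ud\pi-I(\tilde g)=\lambda-\int g^2\,|\nabla(\tilde g/g)|^2\,\ud\pi .
\]
Hence the gain is at most $\lambda$, and it is strictly smaller unless $\tilde g$ is proportional to $g$. Finally,
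\[
e^{-U}g^2\nabla u=\frac{\sinh\theta}\theta\,e^{-U}(\alpha\nabla\beta-\beta\nabla\alpha)
\]
is divergence free in $D$. So when $\tilde g$ is proportional to $g$, the function $u$ attains the infimum defining $k(\tilde g)$, and the gain equals $\lambda$.
\end{proof}

\end{document}
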